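\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage[numbers,square,comma]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bm}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\xit}{\widetilde{\bm\xi}}
\newcommand{\ba}{\bar\alpha}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Sample Complexity of Multistage Stochastic Programming with High-dimensional Markovian Data}
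\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for multistage stochastic programming with an unknown Markov process are typically exponential either in the time horizon $T$ or in the dimension. We ask whether both curses can be removed in the case most favorable to regression: for each decision, the optimal expected cost-to-go is an affine function of the Markov state, or of known features of it. Let decisions and data have dimension at most $n$, and let the accuracy be $1/n$. We prove that, for every fixed $T$, the minimax number of observations is
\[
n^{\sqrt{2T}+\mc O(1)}.
\]
If the process regenerates with probability $\alpha$ per step and $T$ may grow as a small power of $n$, the number is $n^{\Theta(\min\{\sqrt T,\;\alpha^{-1}\log n\})}$. Thus, exponential growth in the horizon and in the dimension can be avoided simultaneously, and quasi-polynomially many observations suffice when $\alpha$ is constant. However, no method has polynomial sample complexity. The upper bounds use one trajectory, yield an implementable policy, and need no convexity. The lower bound is unconditional and holds for problems whose deterministic equivalent is a linear program.
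\end{abstract}

\section{Introduction}
We study the multistage stochastic programming (MSP) problem
\begin{equation}\label{eq:msp}
\begin{aligned}
\min_{\x_1\in\mc X_1(\x_0,\bxi_1)} c_1(\x_1,\bxi_1)+\EE\bigg[&\min_{\x_2\in\mc X_2(\x_1,\xit_2)}c_2(\x_2,\xit_2)+\cdots\\
&+\EE\Big[\min_{\x_T\in\mc X_T(\x_{T-1},\xit_T)}c_T(\x_T,\xit_T)\,\Big|\,\xit_{T-1}\Big]\cdots\,\bigg|\,\bxi_1\bigg]
\end{aligned}
\end{equation}
over $T\ge2$ stages, with decisions $\x_t\in\RR^d$ and data $\xit_t\in\RR^p$. The costs $c_t$, the feasible regions $\mc X_t$, and the initial conditions $\x_0$ and $\bxi_1$ are known. The data follow a time-homogeneous Markov process that the decisions do not influence. Its transition kernel is unknown, and the decision-maker has only a historical record of it. The question is how long this record must be in order to solve \eqref{eq:msp} to accuracy $\epsilon$.

Even when conditional samples can be drawn at will, the bounds for sample average approximation grow like $\epsilon^{-2T}$ (\citet{shapiro2006,shapiro2005}). Multilevel Monte Carlo reduces this to $\epsilon^{-2}\log^{2T-2}(1/\epsilon)$ for nonsmooth nested expectations (\citet{sen2026}), which is still exponential in $T$. \citet{park2024} use historical data instead. Assuming that the expected cost-to-go is Lipschitz continuous in the Markov state, they combine kernel regression with a recombining scenario tree and obtain the bound $\widetilde{\mc O}(T^{p+3}\epsilon^{-p-2})$. This removes the horizon from the exponent but puts the dimension $p$ there. It leaves open whether the two can be kept out of the exponent at the same time.

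The exponent $p+2$ is that of Lipschitz regression (\citet{stone1982}), so more structure is needed. We therefore strengthen Lipschitz continuity in the Markov state to \emph{affine} dependence on it, with coefficients that may be arbitrary Lipschitz functions of the decision. Known basis functions can be appended to the state, so this is also the setting of regression Monte Carlo (\citet{longstaff2001,tsitsiklis2001}) with an exact basis. A two-stage problem then needs only polynomially many observations. With more stages a difficulty appears. Kernel weights are nonnegative and pass errors backward without enlarging them, whereas a linear fit can multiply a uniform error by about $\sqrt p$. The stagewise analysis of least squares thus gives $p^{\mc O(T)}$ observations (see, e.g., \citet{weisz2021}), and the horizon is back in the exponent.

We determine how much of this growth is unavoidable. With $n=\max\{d,p\}$, the contributions are the following.
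\begin{enumerate}
\item We give a method that learns an $\epsilon$-optimal policy from one trajectory of length roughly $n^{\sqrt{2T}}$. If the process regenerates with probability $\alpha$ per step, the same method needs only $(Tp/\epsilon)^{\widetilde{\mc O}(1/\alpha)}$ observations for well-conditioned data. For constant $\alpha$, this is quasi-polynomial in $T$, $d$, $p$, and $1/\epsilon$ jointly.
\item We prove a lower bound that applies to all methods. It matches the exponent $\sqrt{2T}$ up to an additive universal constant, and the exponent $\alpha^{-1}\log n$ up to a universal factor. In particular, no sample complexity polynomial in $T$, $d$, $p$, and $1/\epsilon$ is possible, even with $\alpha=1/2$.
\end{enumerate}

The closest earlier results are in reinforcement learning. \citet{weisz2021} prove an exponential lower bound when the optimal value is linear in features of the state and action jointly. It does not transfer to \eqref{eq:msp}, where one trajectory evaluates every policy and a class with few parameters is easy to learn. The bound of \citet{xie2021} scales with the logarithm of the size of the value function class, which is exponential in $d$ here. \citet{liang2026} treat exogenous Markov data with value functions linear in features of the decision, and their bounds grow with the number of exogenous states. A square root of the horizon occurs in \citet{kane2023} for the running time of deterministic problems with a constant number of actions, with a lower bound conditional on the randomized exponential time hypothesis. From their Proposition~B.3, which they attribute to R.~Wang, we take the idea of extrapolating only once per block of stages. Other borrowed ideas are credited where they are used.

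\paragraph{Notation}
Vectors are bold, random data carry a tilde, and $[T]=\{1,\dots,T\}$. Norms, distances, balls, and Lipschitz constants refer to the maximum norm $\|\cdot\|$ unless we write $\|\cdot\|_2$. An $h$-net of a set is a subset that comes within $h$ of each of its points. Every subset of $[0,1]^d$ has an $h$-net of at most $\lceil1/h\rceil^d$ points, and we always use nets of this size. The indicator of an event is $\II(\cdot)$. We put $k=p+1$ and $\bm\phi(\bxi)=(1,\bxi)\in\RR^k$. The letter $C$ and the symbols $\mc O$ and $\Theta$ involve only universal constants, and $\widetilde{\mc O}$ also hides logarithmic factors.

\section{Problem Statement}\label{sec:problem}
Let $\Xi\subseteq[0,1]^p$ and $X_t\subseteq[0,1]^d$ be compact, with $X_0=\{\x_0\}$ and $\mc X_t:X_{t-1}\times\Xi\rightrightarrows X_t$. For a transition kernel $P$ on $\Xi$, the dynamic programming equations of \eqref{eq:msp} are $V_T=0$ and
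\begin{align}
Q_t(\x_{t-1},\bxi)&=\min_{\x\in\mc X_t(\x_{t-1},\bxi)}\ c_t(\x,\bxi)+V_t(\x,\bxi), && t\in[T],\label{eq:Q}\\
V_t(\x,\bxi)&=\int_\Xi Q_{t+1}(\x,\bxi')\,P(\mathrm d\bxi'|\bxi), && t\in[T-1].\label{eq:V}
\end{align}
We call $V_t$ the expected cost-to-go, and write $Q_t^P$ and $V_t^P$ when the kernel matters. A first-stage decision is \emph{$\epsilon$-optimal} if it solves \eqref{eq:Q} for $t=1$ and $\bxi=\bxi_1$ to within $\epsilon$. A policy is $\epsilon$-optimal if its expected total cost is at most $Q_1(\x_0,\bxi_1)+\epsilon$. Its first decision is then $\epsilon$-optimal as well.

The \emph{greedy policy} for functions $\widehat V_1,\dots,\widehat V_T$ solves \eqref{eq:Q} with $\widehat V_t$ in place of $V_t$. All functions used in this way are continuous in $\x$ and Borel in $\bxi$. Under the assumptions of Section~\ref{sec:analysis}, the measurable maximum theorem provides measurable minimizers, and we fix one choice of them.

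\subsection{Backtest-and-Regress Method}
Let $\mc P$ be a set of kernels known to contain the true one, and let $L$ be a Lipschitz constant of the value functions in the decision. Both are specified in Section~\ref{sec:analysis}.

\begin{definition}
A finite set $\mc W\subseteq\mc P$ is an \emph{$\eta$-skeleton} if for every $P\in\mc P$ there is $W\in\mc W$ such that $|V_t^P-V_t^W|\le\eta$ on $X_t\times\Xi$ for all $t\in[T]$.
\end{definition}

The Backtest-and-Regress (BR) method fixes, before seeing data, a smallest $\eta$-skeleton $\mc W$ and an $(\eta/L)$-net $X_t^\circ$ of each $X_t$. Let $\pi^W$ be the greedy policy for $V^W_1,\dots,V^W_T$. Given a trajectory of length $N=M(T+\tau)$, the method takes three steps.
\begin{enumerate}
\item \emph{Split.} Cut the trajectory into $M$ pieces of equal length and discard the first $\tau$ observations of each. This leaves windows $(\bm\gamma^i_1,\dots,\bm\gamma^i_T)$, $i\in[M]$.
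\item \emph{Backtest.} For $t\in[T-1]$, $\x\in X_t^\circ$, and $W\in\mc W$, let $Z^i_t(\x,W)$ be the cost that $\pi^W$ incurs in stages $t+1,\dots,T$ when $\x_t=\x$ and $(\bxi_t,\dots,\bxi_T)=(\bm\gamma_1^i,\dots,\bm\gamma^i_{T-t+1})$. Let $\widehat W_t(\x)$ minimize $\sum_iZ_t^i(\x,W)$ over $\mc W$.
\item \emph{Regress.} Let $\widehat{\bm\theta}_t(\x)$ be the minimum-norm least squares coefficient of $Z^i_t(\x,\widehat W_t(\x))$ on $\bm\phi(\bm\gamma_1^i)$, $i\in[M]$.
\end{enumerate}
The BR policy is the greedy policy for $\widehat V_T=0$ and
\begin{equation}\label{eq:Vhat}
\widehat V_t(\x,\bxi)=\min_{\x'\in X_t^\circ}\Big\{\widehat{\bm\theta}_t(\x')^\top\bm\phi(\bxi)+L\|\x-\x'\|\Big\},\qquad t\in[T-1].
\end{equation}

\begin{remark}
Comparing policies on common scenarios is standard (\citet{ng2000}), as is regressing realized costs (\citet{longstaff2001}). Since no fitted function enters another regression, errors do not compound. The work lies in showing that small skeletons exist. The method enumerates a skeleton, and we make no claim about its running time.
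\end{remark}

\section{Sample Complexity Analysis}\label{sec:analysis}
We make the following assumptions, with known constants $L\ge1$, $\alpha\in(0,1)$, and $\kappa$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{a1} The costs are nonnegative and $\sum_t\max_{X_t\times\Xi}c_t\le1$. The sets $\mc X_t(\x,\bxi)$ are nonempty and compact. The functions $c_t$ and the multifunctions $\mc X_t$ are $L$-Lipschitz in $(\x,\bxi)$, the latter in the Hausdorff distance.
\item\label{a2} For all $t$ and $\bxi\in\Xi$, the function $Q_t(\cdot,\bxi)$ is $L$-Lipschitz on $X_{t-1}$.
\item\label{a3} There is a probability measure $\nu$, possibly unknown, with $P(\cdot|\bxi)\ge\alpha\nu$ for all $\bxi\in\Xi$. The matrix $\bm\Sigma_\nu=\int\bm\phi\bm\phi^\top\mathrm d\nu$ is invertible, and $\bm\phi^\top\bm\Sigma_\nu^{-1}\bm\phi\le\kappa$ on $\Xi$.
\item\label{a4} For all $t$ and $\x\in X_t$, the function $V_t(\x,\cdot)$ is the restriction to $\Xi$ of an affine function.
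\end{enumerate}
Let $\mc P$ be the set of all kernels that satisfy \ref{a2}--\ref{a4}. By \ref{a1}, all $Q_t$ and $V_t$ take values in $[0,1]$. A transition density bounded below, as in \citet{park2024}, gives the minorization in \ref{a3} with $\nu$ uniform on $\Xi$. If $\Xi$ is the cube, one may then take $\kappa=3p+1$. Integrating the last inequality in \ref{a3} against $\nu$ shows that $\kappa\ge k$ always. Assumption \ref{a4} concerns only the optimal cost-to-go, not conditional expectations of other functions.

We state the main results first. For $\epsilon\in(0,1]$, put
\[
\Gamma=\frac{T\kappa}{\alpha\epsilon}\ge4,\qquad \iota=\log(L\Gamma).
\]

\begin{theorem}[Sample Complexity of BR]\label{thm:upper}
Suppose that \ref{a1}--\ref{a4} hold, $n\ge\max\{d,p\}$, and $\delta\in(0,1)$. With suitable $\eta$, $M$, and $\tau$, the BR policy built from one trajectory of length $N$, started anywhere, is $\epsilon$-optimal with probability at least $1-\delta$ as long as
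\[
N\ \ge\ \Gamma^{C}\log^2(2/\delta)\cdot\min\Big\{\big(CnT^2\iota^4\big)^{\sqrt{2T}+7},\ \ \Gamma^{\,C\alpha^{-1}\log(2d\iota/\alpha)}\Big\}.
\]
\end{theorem}

For the converse, set $L=n$ and $\kappa=n^3$. Let $N^\star(n,T,\alpha,\epsilon)$ be the smallest $N\ge1$ with the following property. For every $T$-stage problem that satisfies \ref{a1} and has $d,p\le n$, some possibly randomized rule maps a stationary trajectory of length $N$ to a first-stage decision that is $\epsilon$-optimal with probability at least $2/3$ under every $P\in\mc P$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge2$, and let $J\ge1$ be an integer with $(J+1)(J+2)/2<T$. If $\epsilon<(1-\alpha)^{J+1}/16$, then
\[
N^\star(n,T,\alpha,\epsilon)\ \ge\ \frac1n\left(\frac{n\,(1-\alpha)^{2J}}{5120\,J^7\log_2^2n}\right)^{J}.
\]
The bound holds already for problems whose deterministic equivalent is a linear program.
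\end{theorem}

\begin{corollary}[Minimax Exponent]\label{cor:minimax}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Fix $T\ge5$ and $\alpha\in(0,1)$. For all sufficiently large $n$,
\[
n^{\sqrt{2T}-4}\le N^\star(n,T,\alpha,1/n)\le n^{\sqrt{2T}+C}.
\]
\item Uniformly over $n\ge C$, $32\le T\le n^{1/14}$, and $1/n\le\alpha\le1/2$,
\[
N^\star(n,T,\alpha,1/n)=n^{\Theta(\min\{\sqrt T,\ \alpha^{-1}\log n\})}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $\Gamma\le n^6$ and $\iota=\mc O(\log n)$ for large $n$, so Theorem~\ref{thm:upper} gives the upper bounds. For the lower bound in (i), apply Theorem~\ref{thm:lower} with $J=\lfloor\sqrt{2T}\rfloor-2$. It gives $n^{J-1-o(1)}$, and $J-1>\sqrt{2T}-4$.

For (ii), take $J=\min\{\lfloor\sqrt{2T}\rfloor-2,\ \lfloor(\log n)/(12\alpha)\rfloor\}\ge6$. Since $1-\alpha\ge e^{-3\alpha/2}$, we have $(1-\alpha)^{2J}\ge n^{-1/4}$, so $\epsilon=1/n$ is admissible. Also $J^7\le12n^{1/4}$. The base in Theorem~\ref{thm:lower} is therefore at least $n^{1/3}$, and $N^\star\ge n^{J/3-1}\ge n^{J/6}$.
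\end{proof}

The rest of this section proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. We first bound the growth of covering numbers under one step of dynamic programming. We then construct two skeletons, one for each term of the minimum. Lastly, we bound the statistical error of the BR method. Throughout,
\begin{equation}\label{eq:eta}
\eta=\frac{\alpha\epsilon}{16\kappa T^2}.
\end{equation}

For $\mc G\subseteq[0,1]^K$, let $\mc N(\mc G,r)$ be the least number of closed balls of radius $r$ that cover $\mc G$. The centers can be taken in $[0,1]^K$. For integers $l\ge1$, define
\[
H_l(\mc G)=\max_{1\le i\le l}\ 4^{-i}\log\mc N(\mc G,2^{-i}).
\]
The next lemma shows that convex hulls preserve this normalization. Its proof is Maurey's sampling argument applied at every scale (see \citet{carl1999}), which is also the mechanism behind multilevel Monte Carlo.

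\begin{lemma}\label{lem:hull}
If $\mc G\subseteq[0,1]^K$ and $D\ge\log(2K)$, then $H_l(\overline{\conv}\,\mc G)\le160D(l+1)^3H_{l+1}(\mc G)$.
\end{lemma}
\begin{proof}
Write $H=H_{l+1}(\mc G)$. For $i\in[l+1]$, fix a smallest cover of $\mc G$ of radius $2^{-i}$. For $\bm g\in\mc G$, let $\bm g_i$ be a center within $2^{-i}$ of $\bm g$, and put $\bm g_0=\bm0$. The set $S_i=\{\bm g_i-\bm g_{i-1}:\bm g\in\mc G\}$ satisfies $\log|S_i|\le2\cdot4^iH$, and its elements have norm at most $3\cdot2^{-i}$. Every point of $\overline{\conv}\,\mc G$ is within $2^{-l-1}$ of the compact convex set $\sum_i\conv S_i$.

A point of $\conv S_i$ is the mean of a distribution on $S_i$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the average of $M_i$ independent draws has expected distance at most $3\cdot2^{-i}\sqrt{2D/M_i}$ from that point. Take
\[
M_i=\big\lceil18D(l+1)^24^{l+1-i}\big\rceil\le20D(l+1)^24^{l+1-i}.
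\]
Then some average of $M_i$ elements of $S_i$ is within $2^{-l-1}/(l+1)$ of the point. Sums of such averages cover $\overline{\conv}\,\mc G$ at radius $2^{-l}$, and the logarithm of their number is at most $\sum_iM_i\log|S_i|\le160D(l+1)^34^lH$. The same argument applies at each level below $l$, which proves the claim.
\end{proof}

We now discretize the dynamic program. For a mesh $h\le1/2$ to be chosen later, fix $h$-nets $\bar X_t$ of $X_t$ and $\bar\Xi$ of $\Xi$. Let $[\x]$ be a nearest net point to $\x$, and put $D=\log(2\lceil1/h\rceil^d)$. Write $\bm v_t^P(\bxi)$ and $\bm q_t^P(\bxi)$ for the restrictions of $V_t^P(\cdot,\bxi)$ to $\bar X_t$ and of $Q_t^P(\cdot,\bxi)$ to $\bar X_{t-1}$. For $\bar\bxi\in\bar\Xi$, define $B_{t,\bar\bxi}:[0,1]^{\bar X_t}\to[0,1]^{\bar X_{t-1}}$ by
\[
(B_{t,\bar\bxi}\,\bm g)(\bar\x)=\min\Big\{1,\ \inf_{\x\in\mc X_t(\bar\x,\bar\bxi)}\big(c_t(\x,\bar\bxi)+g([\x])\big)\Big\},
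\]
and for $\mc G\subseteq[0,1]^{\bar X_t}$ let
\[
\Psi_t\mc G=\overline{\conv}\bigcup_{\bar\bxi\in\bar\Xi}B_{t,\bar\bxi}\,\mc G.
\]
The map $\Psi_t$ does not depend on the kernel.

\begin{lemma}\label{lem:step}
Let $P\in\mc P$, and suppose that $\dist(\bm v_t^P(\bxi),\mc G)\le e$ for all $\bxi\in\Xi$. Then, for every probability measure $\lambda$ on $\Xi$,
\begin{equation}\label{eq:prop}
\dist\Big(\int\bm q_t^P\,\mathrm d\lambda,\ \Psi_t\mc G\Big)\le e+4L^2h.
\end{equation}
Moreover, suppose that $\sup_lH_l(\mc G)\le k$. Let $\mc G'$ arise from $\mc G$ by at most $j$ maps $\Psi_t,\Psi_{t-1},\dots$, possibly with $1$-Lipschitz self-maps of the cube in between. Then
\begin{equation}\label{eq:growth}
H_l(\mc G')\le k\Lambda^{j+1}\qquad\text{whenever }\Lambda\ge160D(l+j)^3.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\bxi\in\bar\Xi$ be within $h$ of $\bxi$. The objective in \eqref{eq:Q} is $2L$-Lipschitz in $\x$, so replacing $\mc X_t(\bar\x,\bxi)$ by $\mc X_t(\bar\x,\bar\bxi)$ changes the minimum by at most $2L^2h$. Replacing $c_t(\x,\bxi)$ by $c_t(\x,\bar\bxi)$, and $V_t(\x,\bxi)$ by $V_t([\x],\bxi)$, changes it by at most $Lh$ each. Truncation at $1$ does not increase the error. Hence $\|\bm q_t^P(\bxi)-B_{t,\bar\bxi}\bm v_t^P(\bxi)\|\le4L^2h$. As $B_{t,\bar\bxi}$ is $1$-Lipschitz, $\bm q_t^P(\bxi)$ is within $e+4L^2h$ of $\Psi_t\mc G$. The distance to a convex set is convex, so Jensen's inequality gives \eqref{eq:prop}.

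Since $1$-Lipschitz maps do not increase covering numbers, Lemma~\ref{lem:hull} gives
\[
H_l(\Psi_t\mc G)\le160D(l+1)^3\big(H_{l+1}(\mc G)+\log|\bar\Xi|\big).
\]
Iterating yields $H_l(\mc G')\le\Lambda^j(k+2\log|\bar\Xi|)$, and $k+2\log|\bar\Xi|\le3kD\le k\Lambda$.
\end{proof}

Assumption \ref{a4} enters the construction of skeletons through the following fact.

\begin{lemma}\label{lem:design}
There is a set $\Xi^\circ\subseteq\Xi$ with $|\Xi^\circ|<k^2$ such that $\max_\Xi|f|\le\sqrt k\,\max_{\Xi^\circ}|f|$ for every affine function $f$.
\end{lemma}
\begin{proof}
The set $\bm\phi(\Xi)$ is compact and spans $\RR^k$ by \ref{a3}. By the Kiefer--Wolfowitz theorem (\citet[Theorem 21.1]{lattimore2020}), there is a probability measure $\lambda$ on at most $k(k+1)/2$ points of $\Xi$ such that $\bm\phi^\top\bm\Sigma_\lambda^{-1}\bm\phi\le k$ on $\Xi$. The Cauchy--Schwarz inequality gives $f(\bxi)^2\le k\int f^2\,\mathrm d\lambda$. Take $\Xi^\circ$ to be the support of $\lambda$.
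\end{proof}

Define the \emph{$t$-diameter} of $\mc S\subseteq\mc P$ as $\sup_{P,P'\in\mc S}\sup_{\bxi\in\Xi}\|\bm v_t^P(\bxi)-\bm v_t^{P'}(\bxi)\|$. Suppose that $4Lh\le\eta$ and that $\mc P$ is partitioned into cells whose $t$-diameter is at most $\eta/2$ for all $t$. By \ref{a2}, choosing one kernel from each cell gives an $\eta$-skeleton.

There are now two costs to balance. Each use of Lemma~\ref{lem:step} multiplies the logarithm of the covering number by about $d$. Each use of Lemma~\ref{lem:design} stops this growth but multiplies the error by about $\sqrt p$, which costs a factor $p$. The best balance uses blocks of stages whose lengths decrease by one.

\begin{proposition}\label{prop:block}
There is an $\eta$-skeleton with $\log|\mc W|\le T^2\eta^{-2}(CnT^2\iota^4)^{\sqrt{2T}+6}$.
\end{proposition}
\begin{proof}
Put $J=\lceil\sqrt{2T}\rceil\le T$, $e_b=\frac\eta2(6\sqrt k)^{-b}$ for $0\le b\le J$, and $h=e_J/(4L^2J)$. Let $l_b$ be the integer with $e_b/2<2^{-l_b}\le e_b$, and set
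\[
\Lambda=\max\{36k,\ 160D(l_J+J)^3\}.
\]
Both $l_J$ and $\log(1/h)$ are $\mc O(J\iota)$, so $\Lambda=\mc O(nT^2\iota^4)$.

Fix $t\in[T]$, and let $t_0=t$ and $t_b=\min\{T,\ t_{b-1}+J+1-b\}$ for $b\in[J]$. Since $J(J+1)/2\ge T$, we have $t_J=T$, and $\mc P$ has $t_J$-diameter zero. For $b=J,\dots,1$, we split each cell $\mc S$ of $t_b$-diameter at most $e_b$ into cells of $t_{b-1}$-diameter at most $e_{b-1}$.

Choose $P_0\in\mc S$ and let $\mc G=\{\bm v_{t_b}^{P_0}(\bxi):\bxi\in\Xi\}$. By \ref{a4}, $\mc G$ lies in the unit ball of a subspace of dimension at most $k$. The volume bound $\mc N(\mc G,2^{-i})\le(1+2^{i+1})^k$ gives $\sup_lH_l(\mc G)\le k$. Let $\mc G'=\Psi_{t_{b-1}+1}\cdots\Psi_{t_b}\mc G$. Repeated use of \eqref{eq:prop}, with $\lambda=P(\cdot|\bxi)$, shows that
\[
\dist\big(\bm v^P_{t_{b-1}}(\bxi),\mc G'\big)\le e_b+4L^2hJ\le2e_b\qquad\forall P\in\mc S,\ \bxi\in\Xi.
\]
Fix a smallest cover of $\mc G'$ of radius $2^{-l_b}$. For each $P\in\mc S$ and each $\bxi\in\Xi^\circ$, record a center within $3e_b$ of $\bm v^P_{t_{b-1}}(\bxi)$, and split $\mc S$ according to these records. Two kernels with the same records have vectors $\bm v_{t_{b-1}}$ that differ by at most $6e_b$ on $\Xi^\circ$. By \ref{a4} and Lemma~\ref{lem:design}, they differ by at most $6\sqrt k\,e_b=e_{b-1}$ on $\Xi$, as required.

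By \eqref{eq:growth} with $j=J+1-b$, the logarithm of the number of parts of $\mc S$ is at most
\[
k^2\cdot4^{l_b}\cdot k\Lambda^{J+2-b}\ \le\ 16k^3\eta^{-2}(36k)^b\Lambda^{J+2-b}\ \le\ \eta^{-2}\Lambda^{J+5}.
\]
After $J$ splittings, all cells have $t$-diameter at most $e_0=\eta/2$. The common refinement of these partitions over $t\in[T]$ gives $\log|\mc W|\le TJ\eta^{-2}\Lambda^{J+5}$.
\end{proof}

When $\alpha$ is not too small, errors need not be multiplied at all. We record the expected cost after a regeneration, which does not depend on the current state. Given these records, only the stages before the next regeneration remain to be described.

\begin{proposition}\label{prop:regen}
There is an $\eta$-skeleton with $\log|\mc W|\le\Gamma^{C\alpha^{-1}\log(2d\iota/\alpha)}$.
\end{proposition}
\begin{proof}
For each $P\in\mc P$, fix $\nu$ as in \ref{a3} and write $P=\alpha\nu+(1-\alpha)R$, where $R$ is a kernel. With $\bm m_t^P=\int\bm q_{t+1}^P\,\mathrm d\nu$, we have
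\begin{equation}\label{eq:split}
\bm v_t^P(\bxi)=\alpha\,\bm m_t^P+(1-\alpha)\int\bm q_{t+1}^P(\bxi')\,R(\mathrm d\bxi'|\bxi).
\end{equation}
Put $\eta_1=\eta/(12T\sqrt k)$, $j=1+\lceil\alpha^{-1}\log(1/\eta_1)\rceil$, $h=\eta_1/(4L^2j)$, and $e_t=3(T-t)\eta_1$. Let $l$ be the integer with $\eta_1/2<2^{-l}\le\eta_1$, and let $\Lambda=160D(l+j)^3$.

We refine the trivial partition of $\mc P$ for $t=T-1,\dots,1$. Before step $t$, each cell $\mc S$ has vectors $\widehat{\bm m}_s\in[0,1]^{\bar X_s}$, $t<s<T$, with $\|\bm m_s^P-\widehat{\bm m}_s\|\le e_s$ for all $P\in\mc S$. This is vacuous for $t=T-1$. Let $u=\min\{T,t+j\}$ and define
\[
\mc G_u=\{\bm0\},\qquad \mc G_s=\alpha\,\widehat{\bm m}_s+(1-\alpha)\Psi_{s+1}\mc G_{s+1}\quad(t<s<u).
\]
Let $\Delta_s=\sup_{P\in\mc S,\,\bxi\in\Xi}\dist(\bm v_s^P(\bxi),\mc G_s)$. Then $\Delta_u\le1$, and $\Delta_u=0$ if $u=T$. By \eqref{eq:split} and \eqref{eq:prop},
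\[
\Delta_s\le\alpha e_{t+1}+(1-\alpha)(\Delta_{s+1}+4L^2h)\qquad(t<s<u).
\]
Hence $\Delta_{t+1}\le e_{t+1}+(1-\alpha)^{j-1}+4L^2h(j-1)$. Note that $(1-\alpha)^{j-1}\le\eta_1$. One more use of \eqref{eq:prop} shows that $\bm m_t^P$ and all $\bm v_t^P(\bxi)$, $P\in\mc S$, lie within $e_{t+1}+2\eta_1$ of $\mc G'=\Psi_{t+1}\mc G_{t+1}$.

Fix a smallest cover of $\mc G'$ of radius $2^{-l}$. For $P\in\mc S$, record a center within $e_t$ of $\bm m_t^P$, and a center within $e_t$ of $\bm v_t^P(\bxi)$ for each $\bxi\in\Xi^\circ$. Split $\mc S$ according to these at most $k^2$ records. The first record serves as $\widehat{\bm m}_t$ and continues the induction. The others ensure, by Lemma~\ref{lem:design}, that each new cell has $t$-diameter at most $2\sqrt k\,e_t\le\eta/2$.

Summing over $t$ and using \eqref{eq:growth}, we get $\log|\mc W|\le Tk^2\cdot4\eta_1^{-2}\cdot k\Lambda^{j+1}$. Here $Tk^3\eta_1^{-2}\le\Gamma^C$, $j+1=\mc O(\alpha^{-1}\log\Gamma)$, and $\Lambda=\mc O(d\iota^4\alpha^{-3})$. The claim follows.
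\end{proof}

It remains to convert the size of a skeleton into a number of observations.

\begin{proposition}[Suboptimality Bound]\label{prop:stat}
Let $\mc W$ be an $\eta$-skeleton, with $\eta$ as in \eqref{eq:eta}. Put $S=1+2T|\mc W|\lceil L/\eta\rceil^d$ and
\[
M=\Big\lceil\eta^{-2}\big(1+\sqrt{2\log(2S/\delta)}\big)^2\Big\rceil,\qquad \tau=\big\lceil\alpha^{-1}\log(2M/\delta)\big\rceil.
\]
For every $P\in\mc P$, with probability at least $1-\delta$, we have $|\widehat V_t-V_t|\le\epsilon/(2T)$ on $X_t\times\Xi$ for all $t$, and the BR policy is $\epsilon$-optimal.
\end{proposition}
\begin{proof}
We use the following observation twice. If a policy is greedy for functions uniformly within $e$ of $V_1,\dots,V_T$, then each of its decisions is $2e$-optimal in \eqref{eq:Q}. By backward induction, its expected cost-to-go from any stage and state exceeds the optimum by at most $2Te$. In particular, the second assertion follows from the first.

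\smallskip\noindent\underline{Independent windows.} By the Doeblin condition in \ref{a3}, $P$ has a stationary law $\mu\ge\alpha\nu$, and $P^\tau(\cdot|\bxi)$ is within $(1-\alpha)^\tau$ of $\mu$ in total variation for every $\bxi$. The joint law of the windows is therefore within $M(1-\alpha)^\tau\le\delta/2$ of that of $M$ independent stationary windows. It suffices to treat the latter, with failure probability $\delta/2$.

\smallskip\noindent\underline{Concentration.} Let $\bm\psi=\bm\Sigma_\mu^{-1/2}\bm\phi$ and $\kappa'=\kappa/\alpha$. Since $\bm\Sigma_\mu\succeq\alpha\bm\Sigma_\nu$, we have $\|\bm\psi\|_2^2\le\kappa'$ on $\Xi$. Consider the average of $M$ i.i.d.\ vectors of Euclidean norm at most $r$. Its expected distance from its mean is at most $r/\sqrt M$. By the bounded differences inequality, the distance exceeds $r\eta$ with probability at most $\delta/(2S)$. We apply this to
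\[
\bm\psi(\bm\gamma_1^i)\bm\psi(\bm\gamma_1^i)^\top,\qquad Z_t^i(\x,W),\qquad \bm\psi(\bm\gamma_1^i)\big(Z_t^i(\x,W)-V_t(\x,\bm\gamma_1^i)\big),
\]
with $r=\kappa'$, $1$, and $\sqrt{\kappa'}$, for all $t$, $\x\in X_t^\circ$, and $W\in\mc W$. There are at most $S$ averages, so all bounds hold with probability at least $1-\delta/2$. We work on this event. The empirical second moment matrix $\widehat{\bm\Sigma}$ of $\bm\psi$ then satisfies $\widehat{\bm\Sigma}\succeq(1-\kappa'\eta)\bm I\succeq\bm I/2$.

\smallskip\noindent\underline{Backtest.} Fix $t$ and $\x\in X_t^\circ$, and define
\[
G_W(\bxi)=\EE\big[Z_t^1(\x,W)\,\big|\,\bm\gamma_1^1=\bxi\big]-V_t(\x,\bxi).
\]
This function is nonnegative because $\pi^W$ is a feasible policy. By the definition of a skeleton and the opening observation, some $W\in\mc W$ has $G_W\le2T\eta$. The empirical minimizer $\widehat W=\widehat W_t(\x)$ thus satisfies $\int G_{\widehat W}\,\mathrm d\mu\le(2T+2)\eta$.

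\smallskip\noindent\underline{Regression.} By \ref{a4}, for every $\bxi\in\Xi$,
\[
\widehat{\bm\theta}_t(\x)^\top\bm\phi(\bxi)-V_t(\x,\bxi)=\bm\psi(\bxi)^\top\widehat{\bm\Sigma}^{-1}\,\frac1M\sum_{i\in[M]}\bm\psi(\bm\gamma_1^i)\big(Z_t^i(\x,\widehat W)-V_t(\x,\bm\gamma_1^i)\big).
\]
The average is within $\sqrt{\kappa'}\eta$ of $\int\bm\psi\,G_{\widehat W}\,\mathrm d\mu$. Since $G_{\widehat W}\ge0$, this vector has Euclidean norm at most $\sqrt{\kappa'}(2T+2)\eta$. The left-hand side is therefore at most $2\kappa'(2T+3)\eta$ in absolute value. By \ref{a2}, the extension \eqref{eq:Vhat} adds at most $2\eta$. The total error is at most $8\kappa'T\eta=\epsilon/(2T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E$ be either of the bounds on $\log|\mc W|$ in Propositions~\ref{prop:block} and~\ref{prop:regen}. Both are at least $d\iota$. Proposition~\ref{prop:stat} uses
\[
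M(T+\tau)=\mc O\big(T\alpha^{-1}\eta^{-2}E\log(E/\eta)\log^2(2/\delta)\big)
\]
observations, and $T$, $1/\alpha$, and $1/\eta$ are at most $\Gamma^C$. For the first bound, $\log(E/\eta)=\mc O(T\cdot nT^2\iota^4)$, which raises the exponent from $\sqrt{2T}+6$ to $\sqrt{2T}+7$. For the second, the logarithm is absorbed by increasing $C$.
\end{proof}

\begin{remark}
The second bound is stable under misspecification. Suppose that each $V_t(\x,\cdot)$ is only within $\zeta$ of an affine function. Proposition~\ref{prop:regen} uses \ref{a4} only for the diameter of the new cells, which grows by at most $4\sqrt k\,\zeta$ and does not enter the induction. Proposition~\ref{prop:stat} uses it only in the regression identity, where the additional error is at most $3\kappa'\zeta$. The method based on that skeleton therefore has suboptimality $\epsilon+\mc O(T^2\kappa^{3/2}\zeta/\alpha)$.
\end{remark}

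\section{Lower Bound Analysis}\label{sec:lower}
We construct kernels on a subset of $\{0,1\}^p$ that store a table of about $n^J$ independent symbols. The optimal first-stage decision reveals one entry of the table. An observation carries at most $n$ bits, so a short trajectory leaves some entry undetermined. The difficulty is to satisfy \ref{a4}.

The decision-maker makes a claim about the entry at a position $\z$ with $J$ coordinates, each taking about $n$ values. One transition can reward correct claims about $K$ entries at amplitude $K^{-1/2}$, and the current state can select which entries. We use $j$ stages to move the first $j$ coordinates of $\z$ to values recorded in the state, while almost preserving the truth of the claim. This is done by the sum-check mechanism of \citet{lund1992}, in a form based on tensor codes as in \citet{meir2013}. If the state matches the position, the claim is rewarded. Assumption \ref{a4} also prescribes values at states that do not match. These are smaller by a factor of about $\sqrt n$, so they can be supplied by a further round that moves one coordinate fewer. Shrinking values by means of nearly orthogonal vectors is an idea of \citet{weisz2021}. The rounds $j=J,\dots,0$ take about $J^2/2$ stages in total.

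\paragraph{Parameters.}
Put $\ba=1-\alpha$ and $B=n\ba^{2J}/(5120J^7\log_2^2n)$. We may assume $B\ge1$, since the theorem is trivial otherwise. Choose powers of two $q$, $s$, and $\ell$, and define $b$, $\vartheta$, and $m$, as follows:
\begin{gather*}
20J^3B<q\le40J^3B,\qquad 11J^2\le s<22J^2,\qquad b=\log_2q,\\
\vartheta=\frac{\ba^J}{2\sqrt q},\qquad \frac{Jb}{\vartheta}\le\ell<\frac{2Jb}{\vartheta},\qquad m=\Big\lfloor\frac{q}{2J^2\log_2s}\Big\rfloor.
\end{gather*}
Then $s\ge16$. Since $\log_2s\le5J$, we have $m\ge\lfloor2B\rfloor\ge B$. Let $\FF$ be the field with $s$ elements, and identify $[q]$ with $\{0,1\}^b$. For $\z\in[q]^J$, let $\z_{[1:i]}$ be its first $i$ coordinates, and let $\z[i\leftarrow r]$ be the result of replacing $z_i$ by $r$.

We need three ingredients. The first is the Gilbert--Varshamov argument.

\begin{lemma}\label{lem:code}
There is an $m$-dimensional space $\mc C$ of functions $g:[q]\to\FF$ such that distinct elements agree at fewer than $q/(2J^2)$ points, and $g\mapsto g(r)$ maps $\mc C$ onto $\FF$ for each $r$.
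\end{lemma}
\begin{proof}
Draw an $m\times q$ matrix over $\FF$ uniformly. The number of zeros in a fixed nontrivial combination of its rows is binomial with mean $q/s$. By Chernoff's bound, it is at least $q/(2J^2)$ with probability at most $(2eJ^2/s)^{q/(2J^2)}\le2^{-q/(2J^2)}\le s^{-m}$. There are $s^m-1$ combinations, so for some matrix none has that many zeros. Replacing zero columns by nonzero ones creates no new zeros. Let $\mc C$ be the row space.
\end{proof}

Call $F:[q]^J\to\FF$ a \emph{table} if $r\mapsto F(\z[i\leftarrow r])$ belongs to $\mc C$ for all $\z$ and $i$. Choose $I\subseteq[q]$ with $|I|=m$ such that restriction to $I$ is a bijection from $\mc C$ to $\FF^I$. For $r\in I$, let $g_r\in\mc C$ restrict to the indicator of $r$. Every $f:I^J\to\FF$ extends to the table
\begin{equation}\label{eq:table}
F(\z)=\sum_{\bm r\in I^J}f(\bm r)\,g_{r_1}(z_1)\cdots g_{r_J}(z_J).
\end{equation}

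The second ingredient is the polynomial design of \citet{nisan1994}, which admits a linear update.

\begin{lemma}\label{lem:sketch}
There are vectors $\bm w(\z)\in\{0,1\}^{\ell^2}$, for $\z\in[q]^i$ and $0\le i\le J$, each with exactly $\ell$ ones, and permutation matrices $\bm\Pi_{i,r}$, such that
\begin{enumerate}[label=(\roman*)]
\item $\bm w(\z)^\top\bm w(\z')\le\vartheta\ell$ for distinct $\z,\z'\in[q]^i$;
\item $\bm w(\z,r)=\bm\Pi_{i,r}\bm w(\z)$ for $\z\in[q]^i$, $r\in[q]$, and $i<J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathsf p_\z$ be the polynomial over the field $\FF_\ell$ whose coefficients, in increasing degree, are the $ib$ bits of $\z$. The empty string gives the zero polynomial. Let $\bm w(\z)$ be the indicator of the graph of $\mathsf p_\z$ in $\FF_\ell^2$. Distinct polynomials of this kind agree at fewer than $Jb\le\vartheta\ell$ points, which gives (i). For (ii), use the permutation $(a,a')\mapsto(a,\,a'+a^{ib}\mathsf p_r(a))$ of $\FF_\ell^2$.
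\end{proof}

The third ingredient lets a few random bits carry many small biases. For $\z\in[q]^J=\{0,1\}^{Jb}$ and $\bm\omega=(\omega_0,\bm\omega')\in\{0,1\}\times\{0,1\}^{Jb}$, let $\chi_\z(\bm\omega)=(-1)^{\omega_0+\z^\top\bm\omega'}$.

\begin{lemma}\label{lem:coin}
If $\beta:[q]^J\to\RR$ satisfies $\|\beta\|_2\le1$, there is a distribution of $\bm\omega$ under which $\EE[\chi_\z(\bm\omega)]=\beta(\z)$ for all $\z$.
\end{lemma}
\begin{proof}
Under the uniform distribution, the $\chi_\z$ are orthonormal and have mean zero. Let $f=\sum_\z\beta(\z)\chi_\z$. Then $\frac12(1+f)^2+\frac12(1-\|\beta\|_2^2)$ is a probability density with respect to the uniform distribution. Flipping $\omega_0$ shows that $\chi_\z f^2$ has uniform mean zero. The mean of $\chi_\z$ under this density is thus the uniform mean of $\chi_\z f$, which is $\beta(\z)$.
\end{proof}

\paragraph{States.}
Let $\mc U_i\subseteq\{0,1\}^{\ell^2}$ consist of the vectors $\bm w(\z)$ with $\z\in[q]^i$, the zero vector, and the unit vectors. The set $\Xi$ consists of all
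\[
\bxi=\Big((\bm u_i)_{i\in[J]},\ (\bm u_i^-)_{i\in[J]},\ r,\ (\bm\omega_{j,a})_{0\le j\le J,\,a\in\FF}\Big)
\]
with $\bm u_i,\bm u_i^-\in\mc U_i$, $r\in\{0,1\}^b$, and $\bm\omega_{j,a}\in\{0,1\}^{Jb+1}$. By convention, $\bm u_0$ and $\bm u_0^-$ equal the constant vector $\bm w(\emptyset)$. Call $\bxi$ \emph{active} if $\bm u_1$ has $\ell$ ones. Define
\[
\rho_i(\z,\bxi)=\bm w(\z_{[1:i]})^\top\bm u_i/\ell,\qquad\rho_i^-(\z,\bxi)=\bm w(\z_{[1:i]})^\top\bm u_i^-/\ell.
\]
These functions are affine in $\bxi$, and $\rho_0=1$. By Lemma~\ref{lem:sketch}(i) and $1/\ell\le\vartheta$, for each $\bxi\in\Xi$,
\begin{equation}\label{eq:rho}
\rho_i(\z,\bxi)\in[0,\vartheta]\cup\{1\},\qquad\big|\{\z\in[q]^J:\rho_i(\z,\bxi)=1\}\big|\le q^{J-i}.
\end{equation}
Let $\nu$ be uniform on the zero vector and the $p$ unit vectors of $\RR^p$. These points belong to $\Xi$ and are not active.

\paragraph{Decisions and costs.}
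Label the first $1+(J+1)(J+2)/2\le T$ stages by
\[
(J,0),(J,1),\dots,(J,J),\ \ (J-1,0),\dots,(J-1,J-1),\ \ \dots,\ \ (0,0),\ \ (-1,0).
\]
Any later stage has a single decision and zero cost. At a labeled stage, a decision is a pair $\x=(\z,\y)\in X_t=[q]^J\times Y$, where
\[
Y=\conv\big(\{\bm0\}\cup\{\y^g:g\in\mc C\}\big)\subseteq[0,1]^{[q]\times\FF},\qquad y^g(r,a)=\II(g(r)=a).
\]
The \emph{axis} of stage $(j,i)$ is $o=i+1$ if $i<j$, and $o=1$ otherwise. The \emph{claim} of a decision is the row $\bm\lambda(\x)=y(z_o,\cdot)$. Its entry $\lambda_a$ is the weight placed on the statement $F(\z)=a$. For $\bm\lambda\ge\bm0$ with $\sum_a\lambda_a\le1$, the decisions with position $\z$ and claim $\bm\lambda$ form the set
\begin{equation}\label{eq:S}
S(\z,\bm\lambda)=\{\z\}\times\sum_{a\in\FF}\lambda_a\conv\{\y^g:g\in\mc C,\ g(z_o)=a\},
\end{equation}
which is nonempty by Lemma~\ref{lem:code}. Claims and the sets \eqref{eq:S} always use the axis of the stage to which the decision belongs.

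The first-stage feasible region is $\{\z^0\}\times Y$, where $\z^0\in I^J$ will be chosen at the end. Given the previous decision $\x=(\z,\y)$ and the new state $\bxi'$, the feasible region is $\{(\z,\bm0)\}$ if $\bxi'$ is not active. If $\bxi'$ is active, it is
\begin{align}
&S\big(\z[i+1\leftarrow r'],\ y(r',\cdot)\big)&&\text{at stage }(j,i+1),\quad0\le i<j,\label{eq:move}\\
&S\big(\z,\ \min\{1,\rho_j^-(\z,\bxi')/\vartheta\}\,\bm\lambda(\x)\big)&&\text{at stage }(j-1,0),\quad0\le j\le J.\label{eq:pay}
\end{align}
Let $\sigma_j=2^{j-J-2}$. For $0\le j\le J$, the cost at stage $(j-1,0)$ is
\[
c(\x,\bxi)=\sigma_j\Big(1-\sum_{a\in\FF}\lambda_a(\x)\,\chi_\z(\bm\omega_{j,a})\Big)\in[0,2\sigma_j].
\]
All other costs are zero. Along each scenario, the positions are determined by the data, and the constraints and costs are linear in the variables $\y$. The deterministic equivalent is therefore a linear program. Nothing so far depends on a table.

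\paragraph{Kernels.}
Fix a table $F$. Define functions $v_{j,i}:[q]^J\times\FF\to[0,1]$ backward through the stages by $v_{-1,0}(\z,a)=\II(a=F(\z))$, $v_{j,j}=v_{j-1,0}$, and
\begin{equation}\label{eq:v}
v_{j,i}(\z,a)=\max_{g\in\mc C:\ g(z_{i+1})=a}\ \frac1q\sum_{r\in[q]}v_{j,i+1}\big(\z[i+1\leftarrow r],\,g(r)\big),\qquad0\le i<j.
\end{equation}

\begin{lemma}\label{lem:sound}
We have $v_{J,0}(\z,F(\z))=1$, and $v_{J,0}(\z,a)\le1/2$ for $a\ne F(\z)$.
\end{lemma}
\begin{proof}
In \eqref{eq:v}, let $g^\star(r)=F(\z[i+1\leftarrow r])$, so that $g^\star\in\mc C$. If $a=F(\z)$, then $g^\star$ is feasible and attains the value $1$ by induction. If $a\ne F(\z)$, every feasible $g$ differs from $g^\star$ and agrees with it on less than a fraction $1/(2J^2)$ of the points. Thus, the largest value of a false statement grows by at most $1/(2J^2)$ in each use of \eqref{eq:v}. It starts at zero, and there are $J(J+1)/2\le J^2$ uses.
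\end{proof}

Define amplitudes by $A_J=1/4$, $A_{j-1}=\vartheta\ba^{-j}A_j$ for $j\in[J]$, and $A_{-1}=0$. Since $\vartheta\ba^{-j}\le1/(2\sqrt q)$, we have $A_j\le\sigma_jq^{(j-J)/2}$. For $0\le j\le J$, $a\in\FF$, and $\bxi\in\Xi$, put
\[
\beta^{\bxi}_{j,a}(\z)=\frac{A_j-\ba^jA_{j-1}}{\sigma_j}\ v_{j,j}(\z,a)\ \II\big(\rho_j(\z,\bxi)=1\big).
\]
The entries lie in $[0,q^{(j-J)/2}]$, so \eqref{eq:rho} gives $\|\beta^\bxi_{j,a}\|_2\le1$.

The kernel $P_F$ acts as follows. From $\bxi$, with probability $\alpha$, the next state $\bxi'$ is drawn from $\nu$. Otherwise $r'$ is uniform on $[q]$,
\[
\bm u'_{i+1}=\bm\Pi_{i,r'}\bm u_i\quad(0\le i<J),\qquad(\bm u_i^-)'=\bm u_i\quad(i\in[J]),
\]
and each $\bm\omega'_{j,a}$ is drawn independently from the distribution of Lemma~\ref{lem:coin} for $\beta^\bxi_{j,a}$. In this second case, $\bxi'$ belongs to $\Xi$ and is active, by Lemma~\ref{lem:sketch}(ii).

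The cost-to-go can now be computed exactly. For a decision $\x=(\z,\y)$ of stage $(j,i)$, let
\[
\bar v_{j,i}(\x)=\begin{cases}\displaystyle\frac1q\sum_{r\in[q]}\sum_{a\in\FF}y(r,a)\,v_{j,i+1}(\z[i+1\leftarrow r],a)&\text{if }i<j,\\[3ex]\displaystyle\sum_{a\in\FF}\lambda_a(\x)\,v_{j,i}(\z,a)&\text{otherwise.}\end{cases}
\]
This function is linear in $\y$. By \eqref{eq:S} and \eqref{eq:v},
\begin{equation}\label{eq:max}
\max_{\x\in S(\z,\bm\lambda)}\bar v_{j,i}(\x)=\sum_{a\in\FF}\lambda_a\,v_{j,i}(\z,a).
\end{equation}

\begin{proposition}\label{prop:value}
Let $\bar\sigma_j=\sigma_0+\dots+\sigma_j$ and $\bar\sigma_{-1}=0$. Under $P_F$, for every labeled stage, every $\x=(\z,\y)\in[q]^J\times Y$, and every $\bxi\in\Xi$,
\begin{equation}\label{eq:value}
V_{(j,i)}(\x,\bxi)=\bar\sigma_j-A_j\,\ba^{\,j-i+1}\,\rho_i(\z,\bxi)\,\bar v_{j,i}(\x).
\end{equation}
Moreover, $d,p\le n$, and \ref{a1}--\ref{a4} hold with $L=n$ and $\kappa=n^3$.
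\end{proposition}
\begin{proof}
We prove \eqref{eq:value} by backward induction. At stage $(-1,0)$ both sides vanish. At any earlier stage $(j,i)$, a draw from $\nu$ forces $\y'=\bm0$, and the next value function then equals $\bar\sigma_j$. It remains to consider the other transition, which has probability $\ba$.

\smallskip\noindent\underline{Stage $(j,i)$ with $i<j$.} Let $\z'=\z[i+1\leftarrow r']$. Permutations preserve inner products, so Lemma~\ref{lem:sketch}(ii) gives $\rho_{i+1}(\z',\bxi')=\rho_i(\z,\bxi)\ge0$. By \eqref{eq:move}, \eqref{eq:max}, and the induction hypothesis,
\[
Q_{(j,i+1)}(\x,\bxi')=\bar\sigma_j-A_j\ba^{\,j-i}\rho_i(\z,\bxi)\sum_{a\in\FF}y(r',a)\,v_{j,i+1}(\z',a).
\]
Averaging over $r'$ and weighting by $\ba$ gives \eqref{eq:value}.

\smallskip\noindent\underline{Stage $(j,j)$.} Write $\rho=\rho_j(\z,\bxi)=\rho_j^-(\z,\bxi')$. By \eqref{eq:pay}, every feasible decision of the next stage has the claim $\bm\lambda'=\min\{1,\rho/\vartheta\}\bm\lambda(\x)$, and hence the same stage cost. Using \eqref{eq:max}, $\rho_0=1$, and $v_{j-1,0}=v_{j,j}$, we obtain
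\[
Q_{(j-1,0)}(\x,\bxi')=\bar\sigma_j-\sum_{a\in\FF}\lambda'_a\Big(\sigma_j\chi_\z(\bm\omega'_{j,a})+\ba^jA_{j-1}v_{j,j}(\z,a)\Big).
\]
Taking expectations gives
\[
V_{(j,j)}(\x,\bxi)=\bar\sigma_j-\ba\,\bar v_{j,j}(\x)\cdot\min\{1,\rho/\vartheta\}\Big((A_j-\ba^jA_{j-1})\II(\rho=1)+\ba^jA_{j-1}\Big).
\]
If $\rho=1$, the product after the dot is $A_j$. Otherwise $j\ge1$ and $\rho\le\vartheta$ by \eqref{eq:rho}, and the product is $(\rho/\vartheta)\vartheta A_j$. In both cases it equals $\rho A_j$. This proves \eqref{eq:value}, and \ref{a4} follows.

\smallskip\noindent\underline{Dimensions.} We have $d=Jb+qs\le23J^2q$ and
\[
p=2J\ell^2+b+(J+1)s(Jb+1)\le32J^3b^2q\,\ba^{-2J}+b+88J^4b\le121J^4b^2q\,\ba^{-2J}.
\]
Since $q\le n\ba^{2J}/(128J^4\log_2^2n)$ and $b\le\log_2n$, the numbers $d$, $p$, and $s$ are less than $n$.

\smallskip\noindent\underline{Remaining assumptions.} The maximal stage costs sum to at most $\sum_j2\sigma_j<1$. Distinct positions and distinct states are at distance one, so Lipschitz continuity needs to be checked only in $\y$, for fixed $\z$ and $\bxi$. The feasible regions then depend on a single row of $\y$, and by \eqref{eq:S} they are $1$-Lipschitz in the $\ell_1$-norm of that row. By \eqref{eq:max} and \eqref{eq:value}, each cost and each $Q_t$ is an affine function of a single row. It takes values in $[0,1]$ on the simplex $\{\bm\lambda\ge\bm0:\sum_a\lambda_a\le1\}$, so its coefficients lie in $[-1,1]$. A row has $s$ entries, and hence \ref{a1} and \ref{a2} hold with constant $s\le n$.

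Finally, $P_F(\cdot|\bxi)\ge\alpha\nu$. The barycentric coordinates of $\bxi\in\{0,1\}^p$ with respect to the support of $\nu$ are $(1-\sum_i\xi_i,\bxi)$. The quantity $\bm\phi^\top\bm\Sigma_\nu^{-1}\bm\phi$ is $p+1$ times their squared Euclidean norm, so it is at most $(p+1)((p-1)^2+p)=p^3+1\le n^3$. This gives \ref{a3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\bxi_1=\bm0$. By \eqref{eq:value}, the first-stage objective under $P_F$ is $\bar\sigma_J-\frac14\ba^{J+1}\bar v_{J,0}(\x)$. By \eqref{eq:max} and Lemma~\ref{lem:sound}, the largest feasible value of $\bar v_{J,0}$ is $1$, and every feasible $\x$ satisfies
\[
\bar v_{J,0}(\x)\le\tfrac12+\tfrac12\lambda_{F(\z^0)}(\x).
\]
A decision with $\lambda_{F(\z^0)}(\x)\le1/2$ is thus suboptimal by at least $\ba^{J+1}/16>\epsilon$. Consequently, the largest entry in the claim of an $\epsilon$-optimal decision identifies $F(\z^0)$.

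Let $N\le m^J/p$. Draw $f:I^J\to\FF$ uniformly, extend it to $F$ by \eqref{eq:table}, and let $\mc D$ be a stationary trajectory of $P_F$ of length $N$. The joint law of $(F,\mc D)$ does not depend on $\z^0$. The symbols $F(\z)$, $\z\in I^J$, are independent, and $\mc D$ consists of $Np$ bits. Hence, with mutual information $\mathsf I$ measured in bits,
\[
\sum_{\z\in I^J}\mathsf I\big(F(\z);\mc D\big)\le\mathsf I(f;\mc D)\le Np\le m^J.
\]
Choose $\z^0\in I^J$ with $\mathsf I(F(\z^0);\mc D)\le1$. By Fano's inequality, every randomized rule recovers $F(\z^0)$ from $\mc D$ with probability at most $(1+1)/\log_2s\le1/2$. For the problem with this $\z^0$, every rule therefore fails with probability at least $1/2$ under some $P_F$, and $P_F\in\mc P$ by Proposition~\ref{prop:value}. It follows that $N^\star>m^J/p\ge B^J/n$.
\end{proof}

\begin{remark}
The last step only counts bits. It applies equally to any number of trajectories with $N$ observations in total, started from the stationary law or from $\bxi_1$. High accuracy is not essential either. For $\alpha=1/T$ we have $\ba^{J+1}>1/3$, so $\epsilon=1/48$ is admissible. With $n=T^{14}$ and $T$ large, this constant accuracy already requires $T^{c\sqrt T}$ observations for a universal $c>0$.
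\end{remark}

\section{Conclusion}
When the expected cost-to-go is affine in the Markov state, the sample complexity of data-driven MSP is neither polynomial nor exponential. For a fixed horizon, its exponent in the dimension is $\sqrt{2T}+\mc O(1)$. As the horizon grows, the exponent levels off at order $\alpha^{-1}\log n$. The same sequence of blocks, of lengths $J,J-1,\dots$, governs the upper and the lower bound.

Several questions remain. We have not determined the additive constant in the exponent or the exact dependence on $\epsilon$, and the BR method is not computationally efficient. The hard instances have binary data, and their decision sets $X_t$ are unions of polytopes indexed by a position that the data determine. It would be interesting to know whether the answer changes when \ref{a4} holds on a convex decision set over which the cost-to-go is convex.

\end{document}
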